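\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\title{Iterated Dictionary LASSO: Sparse Recovery with a Number of
Measurements Linear in the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal $\theta^*\in\R^p$ is observed through $c=\Phi\theta^*+\epsilon$,
where $\Phi\in\R^{n\times p}$ is a Gaussian or sub-Gaussian random matrix.
For a known dictionary $D\in\R^{m\times p}$ of rank $r$ and condition number
$\kappa$, the vector $D\theta^*$ has at most $s$ nonzero entries. The
guarantee of Liu, Yuan and Ye for the dictionary LASSO asks for a number of
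measurements proportional to $\kappa^2s$, up to a logarithm, and so do its
later refinements for general $D$. This paper shows that the first power of
$\kappa$ is enough for a polynomial-time method, which repeatedly solves a
recentered dictionary LASSO, debiases it, and thresholds it. Let
$n_0=p-r+\kappa s\log(em/s)$. With high probability, if $n\geq Cn_0$, then
1) without noise the method converges geometrically to $\theta^*$,
simultaneously for all such signals; and 2) with independent noise of unknown
level $\Delta$ its error is $O(\Delta\sqrt{n_0/n})$. Moreover, the $a$ largest
and $b$ smallest singular values of $D$ can be left out of $\kappa$ at a cost
of $O(as+b)$ measurements. The change of estimator is necessary: for some
dictionaries, the dictionary LASSO needs order $\kappa^2s$ measurements under
every tuning and every fixed weighting of the rows.
\end{abstract}

\section{Introduction}
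Many signals become sparse only after a linear transformation. The
corresponding recovery problem is to estimate $\theta^*\in\R^p$ from
$c=\Phi\theta^*+\epsilon\in\R^n$, knowing a matrix $D\in\R^{m\times p}$ with
$\|D\theta^*\|_0\leq s$. The usual estimator is the dictionary LASSO
\begin{equation}\label{eq:lasso}
\min_\theta\ \frac12\|\Phi\theta-c\|^2+\lambda\|D\theta\|_1 .
\end{equation}
Several familiar problems have this form:
\begin{itemize}
\item If $D$ is built from difference operators, one obtains the fused LASSO,
total variation, and their higher-order versions on graphs.
\item If the rows of $D$ form a frame, one obtains $\ell_1$-analysis
recovery. The ratio of the frame bounds is $\kappa^2$, where $\kappa$ is the
condition number of $D$.
\item If $D$ is square and invertible, the substitution $z=D\theta$ gives
sparse linear regression with a known design covariance $(DD^T)^{-1}$.
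\end{itemize}

The main theorem of \citet{LYY} bounds the error of \eqref{eq:lasso} for an
arbitrary $D$ of rank $r$. It assumes restricted eigenvalue bounds of order
larger than $9\kappa^2s$. For a Gaussian $\Phi$ these are verified when $n$ is
of order $p-r+\kappa^2s\log(em/s)$. When $p-r=O(s)$ and $m$ is polynomial in
$p$, the error derived there at noise level $\Delta$ is of order
$\kappa^2\Delta\sqrt{s\log(p)/n}$. A closer evaluation of the constants in
that theorem replaces $\kappa^2$ by $\kappa$ in the error, but leaves the
number of measurements unchanged.

This paper improves both quantities. Let $\sigma_1\geq\dots\geq\sigma_p\geq0$
be the singular values of $D$. For integers $a,b\geq0$ with $a+b<p$ and
$\sigma_{p-b}>0$, define
\begin{equation}\label{eq:n0}
\kappa_{a,b}=\frac{\sigma_{a+1}}{\sigma_{p-b}},\qquad
n_0=b+as+\kappa_{a,b}\,s\log(em/s).
\end{equation}
We give a polynomial-time estimator that needs $O(n_0)$ measurements and has
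error $O(\Delta\sqrt{n_0/n})$. One draw of $\Phi$ serves all signals. The
choice $a=0$, $b=p-r$ gives $\kappa_{a,b}=\kappa$, so the dependence drops
from $\kappa^2$ to $\kappa$ in the number of measurements and to
$\sqrt\kappa$ in the error. Other choices give useful bounds even when
$\kappa$ is arbitrarily large. We also prove that no analysis of
\eqref{eq:lasso} itself can reach this number of measurements.

The reason for the first power is as follows. Suppose that there is no noise
and that $z$ is an $s$-sparse guess for $D\theta^*$. Put
$\alpha=\sqrt{s\log(em/s)/n}$. With the penalty centered at $z$, the
dictionary LASSO has error at most of order
$(\alpha/\sigma_r)\|z-D\theta^*\|$, and this holds far below its threshold for
exact recovery. Debiasing on independent measurements and thresholding then
produce a new guess, whose error is at most of order $\alpha\sigma_1$ times
the error just obtained. One round therefore contracts by
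$\kappa\alpha^2$, which is small once $n$ exceeds a multiple of
$\kappa s\log(em/s)$. The difficulty is to reuse the same measurements in
every round and for every signal. The $\ell_1$ ball that contains the possible
errors is too large for the required union bound. We show instead that the
errors which actually occur form a set of metric entropy $O(s\log(em/s))$.

\subsection{Notations and Assumptions}
We append zero rows to $D$ if needed, so that $m\geq p$. Throughout,
$1\leq s\leq m$, $\kappa=\sigma_1/\sigma_r$, and
\[
\Lambda=\log(em/s),\qquad\text{so that}\qquad 1\leq s\Lambda\leq m .
\]
The symbol $\|\cdot\|$ is the Euclidean or the spectral norm, and
$\|x\|_{(k)}=\max_{|S|\leq k}\|x_S\|$. The map $H_s$ keeps $s$ entries of
largest magnitude and sets the others to zero. For an index set $S$, $M_S$
consists of the rows of $M$ in $S$, and $M_{S,S}$ is the principal submatrix.
For $Y\in\R^{p\times m}$ we write $Y_j$ for the $j$th column and
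$\cH(Y,l)=\{Yv:\|v\|_0\leq l\}$. The orthogonal projection onto a subspace $V$
is $P_V$.

A \emph{sub-Gaussian random matrix} has independent, centered, isotropic rows
with sub-Gaussian norm at most $K$. A \emph{Gaussian random matrix}, with
i.i.d.\ $\mathcal N(0,1)$ entries, is an example. The constants $C,C_0,C_1$
depend only on $K$, and $C$ may change from line to line. The noise $\epsilon$
is any fixed vector. Random noise independent of $\Phi$ is covered by
conditioning. We take $n=2N$ even.

\subsection{Related Work}
\citet{CENR} analyzed the constrained form of \eqref{eq:lasso} for tight
frames. \citet{LML} treated general frames under a restricted isometry
condition whose order exceeds $4\kappa^2s$. For Gaussian measurements and $D$
of full column rank, \citet{KR} showed that about $2\kappa^2s\Lambda$
measurements recover a fixed signal, and a constant multiple of this number
recovers all signals. Their results also cover approximate sparsity and
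adversarial noise, which are not treated here. The exact threshold of
$\ell_1$ minimization is a statistical dimension \citep{ALMT}, and
\citet{ALW} and \citet{GKM} bounded it using finer properties of $D$. All of
these results concern the same $\ell_1$ penalty, so they are subject to the
lower bound of Theorem~\ref{thm:lower}. \citet{LL} reduced the dependence on
$\kappa$ through $\ell_q$ penalties with $q<1$, but their guarantee is for
global minimizers of a nonconvex problem.

For square $D$, the standard analysis of correlated Gaussian designs
\citep{RWY} again requires order $\kappa^2s\log p$ samples. The closest results
to ours are those of \citet{KKMR23,KKMR24}, who gave polynomial-time methods
that tolerate a few outlying eigenvalues of the covariance. The idea of
rescaling coordinates to neutralize such eigenvalues is in \citet{KKMR24}.
Their sample sizes remain quadratic in the ratio $\kappa_{a,b}$ of the other
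singular values. \citet{LMW} proved a conditional barrier, corresponding to
$\kappa^2$ in our notation, for the sparsity of approximate solutions to
worst-case least squares problems. It does not apply to the number of random
measurements. We know of no earlier polynomial-time method for general $D$
whose number of Gaussian measurements is linear in $s$ and subquadratic in
$\kappa$.

The individual steps of our estimator are known. They are the square-root
LASSO \citep{BCW} with an elastic net term \citep{ZH}, debiasing \citep{ZZ},
and hard thresholding \citep{BD}. \citet{JM} studied debiasing with a known
covariance, including sample splitting and thresholding of the debiased
estimate. Restarting an $\ell_1$ method around the previous estimate appears
in \citet{ANW} and \citet{JKT}. Our row weights adapt the leverage score
reweighting of \citet{CLMMPS}, and we use Maurey's sampling argument in the
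manner of \citet{Oliveira}. The contribution here is the contraction by
$\kappa\alpha^2$ and the entropy bound that makes it uniform.

\subsection{Organization}
Section~\ref{sec:simple} removes the extreme singular values of $D$ and
defines the estimator. Section~\ref{sec:main} states the guarantees and the
lower bound. Section~\ref{sec:cond} evaluates $n_0$ for several families of
dictionaries, and Section~\ref{sec:end} concludes. The proofs are in the two
appendices.

\section{Simplification}\label{sec:simple}
We first bring wide, tall, and rank-deficient dictionaries to a common form.
Scaling the rows of $D$ preserves the sparsity of $D\theta^*$, so we are free
to do so.

\begin{definition}\label{def:simple}
A \emph{simplification} of $D$ with parameters $(d,\gamma,\nu)$, where
$\gamma>0$, consists of a diagonal matrix $W$ with entries in $(0,1]$ and
matrices $Y\in\R^{p\times m}$, $L\in\R^{m\times m}$ such that, with $Z=WD$,
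\begin{align}
\operatorname{rank}(I-YZ)&\leq d, & \max_j\|Y_j\|&\leq\gamma,\label{eq:Y}\\
\max_{|S|\leq3s}\|(I-L)_{S,S}\|&\leq\tfrac18, &
\max_{|S|\leq2s}\|(LZ)_S\|&\leq\nu.\label{eq:L}
\end{align}
\end{definition}

Thus $Y$ inverts $Z$ up to the subspace $E=\operatorname{range}(I-YZ)$, and
$L$ damps large singular values while barely changing sparse vectors. The
basic example is $W=L=I$ and $Y=D^+$. It has $d=p-r$ and $\gamma\nu=\kappa$,
and $E=\ker D$ is the free part in \citet{LYY}. The next lemma discards more
of the spectrum.

\begin{lemma}\label{lem:trim}
For $a,b$ as in \eqref{eq:n0}, there is a simplification with
\[
d=b+48as,\qquad \gamma=1/\sigma_{p-b},\qquad \nu=\tfrac32\sigma_{a+1}.
\]
It can be computed from the singular value decomposition of $D$ in time
polynomial in $m$ and $\log(\sigma_1/\sigma_{a+1})$.
\end{lemma}

Split $\Phi$, $c$, and $\epsilon$ into two halves of $N$ rows each. For
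$i=1,2$ put
\[
\Psi_i=\Phi_i/\sqrt N,\qquad y_i=c_i/\sqrt N,\qquad
\xi_i=\epsilon_i/\|\epsilon\|,\qquad \eta=\|\epsilon\|/\sqrt N,
\]
with $\xi_i=0$ if $\epsilon=0$. Then $y_i=\Psi_i\theta^*+\eta\xi_i$ and
$\|\xi_i\|\leq1$. Given $\lambda>0$, set $\mu=\lambda\sqrt s$ and define a
square-root dictionary LASSO centered at $z\in\R^m$:
\begin{equation}\label{eq:F}
F(\theta;z)=\sqrt{\|\Psi_1\theta-y_1\|^2+\mu^2\|Z\theta-z\|^2}
+\lambda\|Z\theta-z\|_1 .
\end{equation}
Call a point a \emph{near-minimizer} of a nonnegative function if its value is
at most $1+\zeta$ times the minimum, where
$\zeta=\frac1{20}\min\{(s/m)^3,1/n\}$. The \emph{iterated dictionary LASSO}
starts from $z_0=0$ and computes, for $k=0,1,2,\dots$,
\begin{equation}\label{eq:alg}
\begin{aligned}
\theta_k&=\text{any near-minimizer of }F(\,\cdot\,;z_k),\\
\tilde\theta_k&=\theta_k+\Psi_2^T(y_2-\Psi_2\theta_k),\\
z_{k+1}&=H_s\big(z_k+L(Z\tilde\theta_k-z_k)\big).
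\end{aligned}
\end{equation}
The estimate is $\theta_k$. In the basic example, the last line is
$z_{k+1}=H_s(D\tilde\theta_k)$.

Minimizing \eqref{eq:F} is a second-order cone program. Its objective lies
between the square-root term and $2\sqrt{m/s}$ times that term. A least
squares solution is therefore optimal within this factor, and standard convex
programming reaches a near-minimizer from it. Each round takes a number of
arithmetic operations polynomial in $m$ and $n$.

\section{Main Results}\label{sec:main}
We begin with a deterministic bound. For $v\in\R^m$ and $t\geq0$ define
\begin{align*}
G_{v,t}(h)&=\sqrt{\|\Psi_1h-t\xi_1\|^2+\mu^2\|Zh+v\|^2}+\lambda\|Zh+v\|_1,\\
R(h,t)&=(I-\Psi_2^T\Psi_2)h+t\Psi_2^T\xi_2 .
\end{align*}
These express the first two lines of \eqref{eq:alg} in terms of the error:
\begin{equation}\label{eq:errorform}
F(\theta^*+h;z)=G_{Z\theta^*-z,\eta}(h),\qquad
\tilde\theta_k-\theta^*=R(\theta_k-\theta^*,\eta).
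\end{equation}
Let $\cA$ be the set of pairs $(h,t)$ such that $h$ is a near-minimizer of
$G_{v,t}$ for some $v$ with $\|v\|_0\leq2s$ and $\mu\|v\|+t\leq1$. This set
depends neither on $\Psi_2$ nor on $\theta^*$.

\begin{assumption}\label{ass}
There are $\delta\in[0,1/8]$ and $\phi\in[0,1/4]$ such that
\begin{itemize}
\item[(a)] $\|h\|\leq2\|\Psi_1h\|+\lambda\|Zh\|_1$ for all $h\in\R^p$;
\item[(b)] $|\langle\xi_1,\Psi_1h\rangle|\leq
\|\xi_1\|\big(\delta\|h\|+\frac\lambda4\|Zh\|_1\big)$ for all $h\in\R^p$;
\item[(c)] $2\mu\|LZR(h,t)\|_{(2s)}\leq\phi$ for all $(h,t)\in\cA$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:det}
Under Assumption~\ref{ass}, for every $\theta^*$ with $\|D\theta^*\|_0\leq s$
and every $k\geq0$,
\[
\|\theta_k-\theta^*\|\leq20\big(\delta\eta+\sqrt{\eta\rho_k}+\rho_k\big),
\qquad\text{where}\quad
\rho_k=2^{-k}\mu\|Z\theta^*\|+(2\phi+\zeta)\eta .
\]
\end{theorem}

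Next we evaluate $\delta$ and $\phi$ for random measurements. The point is
that $\phi$ decays like $1/n$.

\begin{theorem}\label{thm:random}
There are constants $C_0,C_1$ with the following property. Fix a
simplification with parameters $(d,\gamma,\nu)$, let $\Phi$ be a sub-Gaussian
random matrix, and take
\begin{equation}\label{eq:tuning}
\lambda=C_0\gamma\sqrt{\Lambda/N},\qquad
n\geq C_1\big(d+(1+\gamma\nu)s\Lambda\big).
\end{equation}
With probability at least $1-e^{-s\Lambda}$, Assumption~\ref{ass} holds with
\[
\delta\leq C\sqrt{\frac{d+s\Lambda}{n}},\qquad
\phi\leq C\,\frac{\gamma\nu s\Lambda}{n}.
\]
\end{theorem}

Together with Lemma~\ref{lem:trim}, the two theorems give the principal result.

\begin{theorem}\label{thm:main}
Let $D$ be any dictionary, and let $a,b$, and
$n_0=b+as+\kappa_{a,b}s\Lambda$ be as in \eqref{eq:n0}. Let $\Phi$ be a
sub-Gaussian random matrix with $n\geq Cn_0$. Run \eqref{eq:alg} with the
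simplification of Lemma~\ref{lem:trim} and $\lambda$ from \eqref{eq:tuning}.
With probability at least $1-e^{-s\Lambda}$, simultaneously for all $\theta^*$
with $\|D\theta^*\|_0\leq s$ and all $k\geq0$,
\begin{equation}\label{eq:main}
\|\theta_k-\theta^*\|\leq C\eta\sqrt{\frac{n_0}{n}}
+C2^{-k/2}\big(\eta+\gamma\|D\theta^*\|\big).
\end{equation}
The same holds for any other simplification, with $n_0$ replaced by
$d+(1+\gamma\nu)s\Lambda$.
\end{theorem}

\subsection{Noiseless Case $\epsilon=0$}
Here $\eta=0$, so $\theta_k$ converges geometrically to $\theta^*$. With $a=0$
and $b=p-r$, it is enough that
\[
n\geq C\big(p-r+\kappa s\log(em/s)\big).
\]
This number does not depend on the accuracy required or on the magnitudes of
the entries of $D\theta^*$. The next theorem shows that \eqref{eq:lasso}
cannot match it, even with row weights.

\begin{theorem}\label{thm:lower}
Let $s<p$ be even and $\kappa\geq1$. There is a matrix $D\in\R^{p\times p}$
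with condition number $\kappa$ such that, for every positive diagonal $W$,
some $\theta^*\in\{0,1\}^p$ with $\|D\theta^*\|_0=s$ has the following
property. If $\Phi$ is a Gaussian random matrix, $\epsilon=0$, and
\[
n\leq\min\{\kappa^2s/512,\ (p-s)/8\},
\]
then with probability at least $1-2e^{-n/8}$, for all $\lambda>0$, every
minimizer $\hat\theta$ of $\frac12\|\Phi\theta-c\|^2+\lambda\|WD\theta\|_1$
satisfies $\|\hat\theta-\theta^*\|\geq1/3$. So does every minimizer of
$\|WD\theta\|_1$ subject to $\Phi\theta=c$.
\end{theorem}

For instance, let $s\leq p/2$ and $\kappa=\sqrt{p/s}$. Then the dictionary
LASSO can need order $p$ measurements, whereas \eqref{eq:alg} needs
$O(\sqrt{ps}\,\log(ep/s))$ for every invertible $D$ with this condition
number.

\subsection{Noisy Case $\epsilon\neq0$}
Suppose, as in \citet{LYY}, that the entries of $\epsilon$ are independent
with sub-Gaussian norm $\Delta$, and independent of $\Phi$. Then
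$\eta\leq C\Delta$ with probability at least $1-e^{-n}$. After
$O(\log(n+\gamma\|D\theta^*\|/\Delta))$ rounds, \eqref{eq:main} with $a=0$ and
$b=p-r$ becomes
\[
\|\theta_k-\theta^*\|\leq
C\Delta\sqrt{\frac{p-r+\kappa s\log(em/s)}{n}} .
\]
More generally, the estimator is consistent whenever $n_0=o(n)$ and
$m\to\infty$. The tuning uses $s$, but not the noise level or the noise
vector. There is no need for $\kappa$ to be bounded, for $p-r$ to be $O(s)$,
or for $m$ to be polynomial in $p$.

\section{The Trimmed Condition Number of $D$}\label{sec:cond}
The ratio $\kappa_{a,b}$ can be far smaller than $\kappa$. We give three
examples.

First let $D=D_0+Q$, where $D_0$ has full column rank and condition number
$\kappa_0$, and $Q$ has rank $j<p/2$. Weyl's inequalities give
$\sigma_{j+1}(D)\leq\sigma_1(D_0)$ and $\sigma_{p-j}(D)\geq\sigma_p(D_0)$.
With $a=b=j$ we obtain
\[
n_0\leq j(s+1)+\kappa_0s\Lambda,
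\]
however large $Q$ is. For example, $D_0$ may be the fused LASSO matrix with
equal weights, for which $\kappa_0\leq3$ \citep{LYY}.

Next let $\sigma_i$ be of order $i^{-\beta}$ for a fixed $\beta>0$, so that
$\kappa$ is of order $p^\beta$. A requirement $n\geq C\kappa^2s$ is vacuous
once $\beta\geq1/2$. Taking $a=\lfloor p^{\beta/(1+\beta)}\rfloor$ and $b=0$
gives
\[
n_0=O\big(p^{\beta/(1+\beta)}s\Lambda\big)
=O\big(\kappa^{1/(1+\beta)}s\Lambda\big).
\]
The exponents of $p$ and $\kappa$ are below one for every $\beta$. If instead
$\sigma_{p+1-i}$ is of order $i^\beta$, the same bound follows by exchanging
$a$ and $b$.

Finally, Definition~\ref{def:simple} involves only the column norms of $Y$.
For the incidence matrix of a cubic grid in a fixed dimension at least three,
the columns of $D^+$ have bounded norm \citep{HR}, and $\|D\|$ is bounded. The
choice $W=L=I$, $Y=D^+$ then needs only $O(s\Lambda)$ measurements, although
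$\kappa$ grows with the grid. For incidence matrices, specialized
combinatorial methods that avoid $\kappa$ are already available \citep{XF}.

\section{Conclusion and Future Work}\label{sec:end}
Signals that are sparse under an arbitrary linear transformation can be
recovered in polynomial time from a number of random measurements that is
linear in the condition number. The extreme singular values can be excluded
from that condition number at an additive cost. The guarantee is uniform over
signals and needs no knowledge of the noise level. The dictionary LASSO itself
requires the square of the condition number.

Our lower bound concerns only the weighted dictionary LASSO, and we make no
claim of optimality among all efficient methods. A natural next step is to
extend the uniform guarantee to approximately sparse signals and to noise that
depends on $\Phi$. This calls for a sharper continuity estimate than the one
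in Lemma~\ref{lem:cover}.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2012)]{ANW} A.~Agarwal, S.~Negahban, and
M.~Wainwright. Stochastic optimization and sparse statistical recovery:
optimal algorithms for high dimensions. \emph{NIPS}, 2012.
\bibitem[Amelunxen et~al.(2014)]{ALMT} D.~Amelunxen, M.~Lotz, M.~McCoy, and
J.~Tropp. Living on the edge: phase transitions in convex programs with random
data. \emph{Information and Inference}, 2014.
\bibitem[Amelunxen et~al.(2020)]{ALW} D.~Amelunxen, M.~Lotz, and J.~Walvin.
Effective condition number bounds for convex regularization. \emph{IEEE Trans.
Inf. Theory}, 2020.
\bibitem[Belloni et~al.(2011)]{BCW} A.~Belloni, V.~Chernozhukov, and L.~Wang.
Square-root lasso: pivotal recovery of sparse signals via conic programming.
\emph{Biometrika}, 2011.
\bibitem[Blumensath and Davies(2009)]{BD} T.~Blumensath and M.~Davies.
Iterative hard thresholding for compressed sensing. \emph{Appl. Comput.
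Harmon. Anal.}, 2009.
\bibitem[Cand\`es et~al.(2011)]{CENR} E.~Cand\`es, Y.~Eldar, D.~Needell, and
P.~Randall. Compressed sensing with coherent and redundant dictionaries.
\emph{Appl. Comput. Harmon. Anal.}, 2011.
\bibitem[Cohen et~al.(2015)]{CLMMPS} M.~Cohen, Y.~T. Lee, C.~Musco, C.~Musco,
R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation.
\emph{ITCS}, 2015.
\bibitem[Davidson and Szarek(2001)]{DS} K.~Davidson and S.~Szarek. Local
operator theory, random matrices and Banach spaces. In \emph{Handbook of the
Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem[Genzel et~al.(2021)]{GKM} M.~Genzel, G.~Kutyniok, and M.~M\"arz.
$\ell^1$-analysis minimization and generalized (co-)sparsity: when does
recovery succeed? \emph{Appl. Comput. Harmon. Anal.}, 2021.
\bibitem[H\"utter and Rigollet(2016)]{HR} J.-C. H\"utter and P.~Rigollet.
Optimal rates for total variation denoising. \emph{COLT}, 2016.
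\bibitem[Javanmard and Montanari(2018)]{JM} A.~Javanmard and A.~Montanari.
Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Ann.
Statist.}, 2018.
\bibitem[Juditsky et~al.(2023)]{JKT} A.~Juditsky, A.~Kulunchakov, and
H.~Tsyntseus. Sparse recovery by reduced variance stochastic approximation.
\emph{Information and Inference}, 2023.
\bibitem[Kabanava and Rauhut(2015)]{KR} M.~Kabanava and H.~Rauhut. Analysis
$\ell_1$-recovery with frames and Gaussian measurements. \emph{Acta Appl.
Math.}, 2015.
\bibitem[Kelner et~al.(2023)]{KKMR23} J.~Kelner, F.~Koehler, R.~Meka, and
D.~Rohatgi. Feature adaptation for sparse linear regression. \emph{NeurIPS},
2023.
\bibitem[Kelner et~al.(2024)]{KKMR24} J.~Kelner, F.~Koehler, R.~Meka, and
D.~Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and
computational-statistical gaps. \emph{COLT}, 2024.
\bibitem[Lin et~al.(2026)]{LMW} H.~Lin, V.~Mirrokni, and D.~Woodruff. The
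condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem[Lin and Li(2016)]{LL} J.~Lin and S.~Li. Restricted $q$-isometry
properties adapted to frames for nonconvex $l_q$-analysis. \emph{IEEE Trans.
Inf. Theory}, 2016.
\bibitem[Liu et~al.(2013)]{LYY} J.~Liu, L.~Yuan, and J.~Ye. Dictionary LASSO:
guaranteed sparse recovery under linear transformation. arXiv:1305.0047, 2013.
\bibitem[Liu et~al.(2012)]{LML} Y.~Liu, T.~Mi, and S.~Li. Compressed sensing
with general frames via optimal-dual-based $\ell_1$-analysis. \emph{IEEE
Trans. Inf. Theory}, 2012.
\bibitem[Oliveira(2013)]{Oliveira} R.~I. Oliveira. The lower tail of random
quadratic forms, with applications to ordinary least squares and restricted
eigenvalue properties. arXiv:1312.2903, 2013.
\bibitem[Raskutti et~al.(2010)]{RWY} G.~Raskutti, M.~Wainwright, and B.~Yu.
Restricted eigenvalue properties for correlated Gaussian designs. \emph{JMLR},
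2010.
\bibitem[Vershynin(2018)]{V} R.~Vershynin. \emph{High-Dimensional
Probability}. Cambridge University Press, 2018.
\bibitem[Xu and Fan(2021)]{XF} S.~Xu and Z.~Fan. Iterative alpha expansion for
estimating gradient-sparse signals from linear measurements. \emph{J. R. Stat.
Soc. B}, 2021.
\bibitem[Zhang and Zhang(2014)]{ZZ} C.-H. Zhang and S.~Zhang. Confidence
intervals for low dimensional parameters in high dimensional linear models.
\emph{J. R. Stat. Soc. B}, 2014.
\bibitem[Zou and Hastie(2005)]{ZH} H.~Zou and T.~Hastie. Regularization and
variable selection via the elastic net. \emph{J. R. Stat. Soc. B}, 2005.
\end{thebibliography}

\appendix
\section*{Appendix A. Proof of Theorem~\ref{thm:det}}
Lemma~\ref{lem:slow} bounds the error of the convex step in terms of the error
of its center. Lemma~\ref{lem:threshold} is the standard bound for hard
thresholding. The theorem follows by alternating the two.

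\begin{lemma}\label{lem:slow}
Suppose that parts (a) and (b) of Assumption~\ref{ass} hold. Let
$\|v\|_0\leq2s$, $t\geq0$, and $\rho=\mu\|v\|+\zeta t$. Every near-minimizer
$h$ of $G_{v,t}$ satisfies
\[
\|h\|\leq20\big(\delta t+\sqrt{t\rho}+\rho\big).
\]
\end{lemma}

\begin{proof}
Write $u=t\|\xi_1\|\leq t$, $x=\|\Psi_1h\|$, and $q=\lambda\|Zh\|_1$.
Substituting (a) into (b) gives
\begin{equation}\label{eq:cross}
|\langle t\xi_1,\Psi_1h\rangle|\leq u(2\delta x+q/2).
\end{equation}
Since $\lambda\|v\|_1\leq\sqrt2\,\mu\|v\|$, we have
$G_{v,t}(0)\leq u+(1+\sqrt2)\mu\|v\|$. Using $\zeta\leq1/20$,
\begin{equation}\label{eq:basic}
\|\Psi_1h-t\xi_1\|+q\leq G_{v,t}(h)+\lambda\|v\|_1
\leq(1+\zeta)G_{v,t}(0)+\sqrt2\,\mu\|v\|\leq u+4\rho .
\end{equation}
Projecting onto the direction of $\xi_1$ and using \eqref{eq:cross} gives
$\|\Psi_1h-t\xi_1\|\geq u-2\delta x-q/2$. This also holds trivially if $u=0$.
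Combined with \eqref{eq:basic}, it yields
\[
q\leq8\rho+4\delta x .
\]
The right side of \eqref{eq:cross} is therefore at most $u(4\delta x+4\rho)$.
Using \eqref{eq:basic} again,
\[
x^2=\|\Psi_1h-t\xi_1\|^2-u^2+2\langle t\xi_1,\Psi_1h\rangle
\leq8\delta ux+16u\rho+16\rho^2 .
\]
Hence $x\leq8\delta u+4\sqrt{u\rho}+4\rho$. Finally, (a) and $\delta\leq1/8$
give
\[
\|h\|\leq2x+q\leq\tfrac52x+8\rho\leq20\delta t+10\sqrt{t\rho}+18\rho .
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:threshold}
Let $\|z^*\|_0\leq s$ and $z=H_s(w)$, and let $S$ be the union of the supports
of $z$ and $z^*$. Then $\|z-z^*\|\leq2\|(w-z^*)_S\|$.
\end{lemma}

\begin{proof}
We have $\|z-w\|\leq\|z^*-w\|$, and both $z$ and $z^*$ vanish outside $S$.
Hence $\|(z-w)_S\|\leq\|(z^*-w)_S\|$, and the triangle inequality gives the
claim.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:det}}
\begin{proof}
Put $z^*=Z\theta^*$, $v_k=z^*-z_k$, and $h_k=\theta_k-\theta^*$. Then
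$\|v_k\|_0\leq2s$, and by \eqref{eq:errorform}, $h_k$ is a near-minimizer of
$G_{v_k,\eta}$. We claim that
\begin{equation}\label{eq:scaled}
2\mu\|LZR(h_k,\eta)\|_{(2s)}\leq\phi\,(\mu\|v_k\|+\eta).
\end{equation}
The value $G_{v,t}(h)$ is positively homogeneous in $(v,t,h)$, and $R$ is
linear. If $\mu\|v_k\|+\eta>0$, then $(h_k,\eta)/(\mu\|v_k\|+\eta)\in\cA$, and
\eqref{eq:scaled} follows from (c). Otherwise Lemma~\ref{lem:slow} gives
$h_k=0$, and both sides vanish.

The vector thresholded in \eqref{eq:alg} is
$w=z_k+L(Z\tilde\theta_k-z_k)$. By \eqref{eq:errorform},
\[
w-z^*=-(I-L)v_k+LZR(h_k,\eta).
\]
The supports of $z^*$, $z_k$, and $z_{k+1}$ together contain at most $3s$
indices. Lemma~\ref{lem:threshold}, \eqref{eq:L}, and \eqref{eq:scaled} give
\[
\mu\|v_{k+1}\|\leq\tfrac14\mu\|v_k\|+\phi(\mu\|v_k\|+\eta)
\leq\tfrac12\mu\|v_k\|+\phi\eta .
\]
By induction, $\mu\|v_k\|\leq2^{-k}\mu\|z^*\|+2\phi\eta$. Applying
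Lemma~\ref{lem:slow} with $v=v_k$ and $t=\eta$ proves the theorem.
\end{proof}

\section*{Appendix B. Proofs of Lemma~\ref{lem:trim} and
Theorems~\ref{thm:random}, \ref{thm:main}, and \ref{thm:lower}}
Three lemmas prepare the proof of Theorem~\ref{thm:random}. The first is the
entropy bound. It is the reason for the term $\mu^2\|Z\theta-z\|^2$ in
\eqref{eq:F}.

\begin{lemma}\label{lem:cover}
Suppose that part (a) of Assumption~\ref{ass} holds. There is a set
$\cA_0\subset\cA$, not depending on $\Psi_2$, with
$\log|\cA_0|\leq15s\Lambda$, such that every $(h,t)\in\cA$ has a point
$(h_0,t_0)\in\cA_0$ with
\[
\|h-h_0\|+|t-t_0|\leq30s/m .
\]
\end{lemma}

\begin{proof}
On $\R^N\times\R^m$ define the norm
$\|(x,x')\|_\star=\|(x,x')\|+\|x'\|_1/\sqrt s$. Then
\begin{equation}\label{eq:star}
\|\cdot\|\leq\|\cdot\|_\star\leq2\sqrt{m/s}\,\|\cdot\|,\qquad
G_{v,t}(h)=\big\|\big(\Psi_1h-t\xi_1,\ \mu(Zh+v)\big)\big\|_\star .
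\end{equation}
In particular $G_{v,t}$ attains its minimum, which is the least value of a
norm on an affine subspace.

\emph{The net.} Let $\zeta_0=(s/m)^3/20\geq\zeta$. For each $S$ of size
$\min(2s,m)$, consider the pairs $(v,t)$ with $v$ supported on $S$, $t\geq0$,
and $\mu\|v\|+t\leq1$. Choose a $\zeta_0$-net of this set in the norm
$\mu\|v\|+|t|$, with at most $(3/\zeta_0)^{2s+1}$ points. For each net point
$(v_0,t_0)$, take a minimizer $h_0$ of $G_{v_0,t_0}$ and put $(h_0,t_0)$ in
$\cA_0$. Then
\[
\log|\cA_0|\leq2s\Lambda+3s\log\big(60(m/s)^3\big)\leq15s\Lambda .
\]

\emph{Closeness of the objective values.} Let $(h,t)\in\cA$ arise from $v$.
Choose $S$ containing the support of $v$, and a point $(v_0,t_0)$ of its net
within $\zeta_0$ of $(v,t)$. Since $v-v_0$ is $2s$-sparse, the functions
$G_{v,t}$ and $G_{v_0,t_0}$ differ everywhere by at most
$(1+\sqrt2)\zeta_0\leq\frac52\zeta_0$. Both minima are at most $\frac52$, as
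is seen by evaluating at zero. With $g=\min G_{v_0,t_0}$ and
$\beta=8\zeta_0$, it follows that
\[
G_{v_0,t_0}(h)\leq(1+\zeta)\min G_{v,t}+\tfrac52\zeta_0\leq g+\beta\leq3 .
\]

\emph{Closeness of the points.} Let $X,X'$ be the vectors inside the norm in
\eqref{eq:star} for $G_{v_0,t_0}(h)$ and $G_{v_0,t_0}(h_0)$, labeled so that
$\|X'\|\leq\|X\|$. Part (a) gives
\begin{equation}\label{eq:hX}
\|h-h_0\|\leq2\|X-X'\|_\star ,
\end{equation}
so we may assume that $X\neq0$. Both $\|X\|_\star$ and $\|X'\|_\star$ lie in
$[g,g+\beta]$. Also $\|X+X'\|_\star\geq2g$, because $(X+X')/2$ corresponds to
$(h+h_0)/2$. The $\ell_1$ part of the norm obeys the triangle inequality, so
\[
\|X\|+\|X'\|-\|X+X'\|\leq
\|X\|_\star+\|X'\|_\star-\|X+X'\|_\star\leq2\beta .
\]
With $\tau=\|X'\|/\|X\|\leq1$, this gives
\[
\|X'-\tau X\|^2=\tau\big[(\|X\|+\|X'\|)^2-\|X+X'\|^2\big]
\leq2\beta\cdot2(\|X\|+\|X'\|)\leq24\beta .
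\]
By \eqref{eq:star}, $\|X'-\tau X\|_\star\leq2\sqrt{192\zeta_0m/s}\leq7s/m$.
Moreover,
\[
(1-\tau)\|X\|_\star\leq\|X\|_\star-\|X'\|_\star+\|X'-\tau X\|_\star
\leq\beta+7s/m .
\]
Thus $\|X-X'\|_\star\leq\beta+14s/m\leq14.4\,s/m$. The claim follows from
\eqref{eq:hX} and $|t-t_0|\leq\zeta_0$.
\end{proof}

\begin{lemma}[Maurey's argument]\label{lem:maurey}
For $h\in\R^p$ and an integer $l\geq1$, there is a random vector
$\tilde h\in E+\cH(Y,l)$ with mean $h$ such that, for every matrix $Q$ with $p$
columns,
\[
\E\|Q\tilde h\|^2\leq\|Qh\|^2+\frac{\|Zh\|_1^2}{l}\max_j\|QY_j\|^2 .
\]
\end{lemma}

\begin{proof}
Let $z=Zh$, so that $h=(I-YZ)h+Yz$. If $z=0$, take $\tilde h=h$. Otherwise let
$U$ equal $\|z\|_1\operatorname{sign}(z_j)Y_j$ with probability
$|z_j|/\|z\|_1$. Then $\E U=Yz$. Let $\tilde h$ be $(I-YZ)h$ plus the average
of $l$ independent copies of $U$. The bound follows from
$\E\|Q\tilde h\|^2\leq\|Qh\|^2+\E\|QU\|^2/l$.
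\end{proof}

\begin{lemma}\label{lem:conc}
Let $\Phi$ be a sub-Gaussian random matrix and $i\in\{1,2\}$. Let
$\mathcal V$ be a fixed finite family of subspaces of $\R^p$ of dimension at
most $k$, and let $q\geq k+\log|\mathcal V|+s\Lambda+2$. With probability at
least $1-\frac14e^{-s\Lambda}$, every $V\in\mathcal V$ satisfies
\[
\|P_V(I-\Psi_i^T\Psi_i)P_V\|\leq C\big(\sqrt{q/N}+q/N\big),\qquad
\|P_V\Psi_i^T\xi_i\|\leq C\|\xi_i\|\sqrt{q/N}.
\]
\end{lemma}

\begin{proof}
Fix one subspace of dimension at most $q$. The first inequality holds with
probability at least $1-\frac12e^{-q}$ by the covariance bound for
sub-Gaussian rows \citep[Theorem~4.6.1]{V}. The second holds with the same
probability by Hoeffding's inequality \citep[Theorem~2.6.3]{V}, applied to
$\langle\xi_i,\Psi_ix\rangle$ for $x$ in a $\frac12$-net of the unit sphere of
$V$ with at most $5^q$ points. A union bound over $\mathcal V$ finishes the
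proof.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:random}}
\begin{proof}
We apply Lemma~\ref{lem:conc} four times, which accounts for the stated
probability. The constants are chosen in this order: a small $\alpha_0$, then
$C_0$, then $C_1$. For $l\geq s$, the set $E+\cH(Y,l)$ is a union of at most
$e^{l\Lambda}$ subspaces of dimension at most $d+l$. Lemma~\ref{lem:conc}
applies to them with $q=d+5l\Lambda$.

\emph{Part (a).} Take $l=\lfloor\alpha_0N/\Lambda\rfloor$, which is at least
$s$ when $C_1$ is large. For small $\alpha_0$ and large $C_1$, the ratio $q/N$
is small enough that
\[
\tfrac12\|x\|\leq\|\Psi_1x\|\leq2\|x\|\qquad\text{for all }x\in E+\cH(Y,l).
\]
In particular $\|\Psi_1Y_j\|\leq2\gamma$. For any $h$,
Lemma~\ref{lem:maurey} gives, with expectations over $\tilde h$ only,
\[
\|h\|^2\leq\E\|\tilde h\|^2\leq4\E\|\Psi_1\tilde h\|^2
\leq4\|\Psi_1h\|^2+16\gamma^2\|Zh\|_1^2/l .
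\]
This implies (a), because $4\gamma/\sqrt l\leq\lambda$ when $C_0$ is large.

\emph{Part (b).} Now take $l=s+\lceil d/\Lambda\rceil$, so that
$q\leq6l\Lambda$ and $l\Lambda\leq d+2s\Lambda$. With
$\delta=C\sqrt{l\Lambda/N}$, Lemma~\ref{lem:conc} gives
$|\langle\xi_1,\Psi_1x\rangle|\leq\delta\|\xi_1\|\|x\|$ on $E+\cH(Y,l)$.
By Lemma~\ref{lem:maurey} with $Q=I$,
\[
|\langle\xi_1,\Psi_1h\rangle|\leq\delta\|\xi_1\|\,\E\|\tilde h\|
\leq\|\xi_1\|\Big(\delta\|h\|+\frac{\delta\gamma}{\sqrt l}\|Zh\|_1\Big).
\]
Here $\delta\gamma/\sqrt l=C\gamma\sqrt{\Lambda/N}\leq\lambda/4$ when $C_0$ is
large, and $\delta\leq1/8$ when $C_1$ is large.

\emph{Part (c).} Condition on a matrix $\Psi_1$ satisfying (a) and (b). The
set $\cA_0$ of Lemma~\ref{lem:cover} is then fixed, and the law of $\Psi_2$ is
unchanged. By Lemma~\ref{lem:slow}, each $(h_0,t_0)\in\cA_0$ has
$\|h_0\|\leq43$, and $t_0\leq1$ by definition.

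For each such point and each $S$ of size $\min(2s,m)$, let $V$ be the span of
$h_0$ and the rows of $(LZ)_S$. There are at most $e^{17s\Lambda}$ such
subspaces, each of dimension at most $2s+1$. We have $(LZ)_S=(LZ)_SP_V$ and
\[
P_VR(h_0,t_0)=P_V(I-\Psi_2^T\Psi_2)P_Vh_0+t_0P_V\Psi_2^T\xi_2 .
\]
Thus \eqref{eq:L} and Lemma~\ref{lem:conc} with $q=23s\Lambda\leq N$ give
\[
\|LZR(h_0,t_0)\|_{(2s)}\leq C\nu\sqrt{s\Lambda/N}
\qquad\text{for all }(h_0,t_0)\in\cA_0 .
\]
Apply Lemma~\ref{lem:conc} once more, to the single subspace $\R^p$ with
$q=4m$. For $(h,t)\in\cA$ and its approximation $(h_0,t_0)\in\cA_0$,
\[
\|R(h,t)-R(h_0,t_0)\|\leq
C\Big(\sqrt{\frac mN}+\frac mN\Big)\frac{30s}{m}\leq C\sqrt{\frac sN}.
\]
By \eqref{eq:L}, $\|LZx\|_{(2s)}\leq\nu\|x\|$ for every $x$. Hence
$\|LZR(h,t)\|_{(2s)}\leq C\nu\sqrt{s\Lambda/N}$ on all of $\cA$. Since
$\mu=C_0\gamma\sqrt{s\Lambda/N}$, part (c) holds with
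$\phi=2CC_0\gamma\nu s\Lambda/N$. This is at most $1/4$ when $C_1$ is large.
\end{proof}

\noindent{\bf Proof of Lemma~\ref{lem:trim}}
\begin{proof}
Let $A$ be the singular value decomposition of $D$ truncated to its first $a$
terms. Put $\tau=\sigma_{a+1}>0$, so that $\|D-A\|=\tau$. For
$W=\operatorname{diag}(w)$ define
\[
B=A^TW^2A+\tau^2I,\qquad M=WAB^{-1}A^TW .
\]
Then $0\preceq M\preceq I$ and $\operatorname{rank}M\leq a$, so
$\operatorname{tr}M\leq a$. Start from $W=I$. While some $j$ has
$M_{jj}>1/(24s)$, halve $w_j^2$. Since $M_{jj}\leq w_j^2\sigma_1^2/\tau^2$,
each index is chosen at most $1+\log_2(24s\sigma_1^2/\tau^2)$ times.

A step decreases $B$ in the semidefinite order. It therefore reduces $M_{jj}$
by a factor of at most two, and reduces no other diagonal entry. Consequently,
once an index has been chosen, its diagonal entry stays above $1/(48s)$. By
the trace bound, the set $J$ of indices ever chosen has $|J|\leq48as$.

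Take the final $W$ and put $L=I-M$. For $|S|\leq3s$ we have
$\|M_{S,S}\|\leq\operatorname{tr}M_{S,S}\leq1/8$. The matrix
$LWA=\tau^2WAB^{-1}$ has singular values $\tau^2x/(x^2+\tau^2)\leq\tau/2$,
where $x$ ranges over the singular values of $WA$. Hence
\[
\|LZ\|\leq\|LWA\|+\|LW(D-A)\|\leq\tfrac32\tau,
\]
which proves \eqref{eq:L}.

Let $Y^0$ be the pseudo-inverse of the singular value decomposition of $D$
truncated to its first $p-b$ terms. Then $\|Y^0\|=1/\sigma_{p-b}$ and
$\operatorname{rank}(I-Y^0D)=b$. Obtain $Y$ from $Y^0$ by setting the columns
in $J$ to zero. Since $w_j=1$ outside $J$, we have $YZ=YD$. This differs from
$Y^0D$ by a matrix of rank at most $|J|$, which proves \eqref{eq:Y}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}}
\begin{proof}
For any simplification put $n_1=d+(1+\gamma\nu)s\Lambda$. When $n\geq Cn_1$,
Theorem~\ref{thm:random} applies and $\mu\leq\gamma$. On its event,
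\[
\delta\leq C\sqrt{n_1/n},\qquad
\rho_k\leq2^{-k}\gamma\|D\theta^*\|+C\eta\,n_1/n ,
\]
where we used $\|W\|\leq1$ and $\zeta\leq1/n$. Insert these bounds in
Theorem~\ref{thm:det}, and use $n_1/n\leq1$ and
$\sqrt{\eta\gamma\|D\theta^*\|}\leq\eta+\gamma\|D\theta^*\|$. This gives
\eqref{eq:main} with $n_1$ in place of $n_0$. The event does not depend on
$\theta^*$ or $k$. For the simplification of Lemma~\ref{lem:trim} we have
$n_1\leq48n_0$, because $\kappa_{a,b}\geq1$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $D$ be block diagonal with $p/2$ blocks
$\left(\begin{smallmatrix}\kappa&1\\ \kappa&-1\end{smallmatrix}\right)$. Its
singular values are $\sqrt2\,\kappa$ and $\sqrt2$. Let $\omega_i$ be the sum
of the two weights of $W$ in block $i$. Let $J$ be a set of $s/2$ blocks with
the largest $\omega_i$, and put $\omega=\min_{i\in J}\omega_i$. Define
$\theta^*$ to be $(1,0)$ on the blocks in $J$ and zero elsewhere. Then
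$\|D\theta^*\|_0=s$ and
\[
\|WD\theta^*\|_1=\kappa\sum_{i\in J}\omega_i\geq\omega\kappa s/2 .
\]

Choose $4n$ blocks outside $J$, which is possible since $4n\leq(p-s)/2$. Let
$\Gamma\in\R^{n\times4n}$ consist of the columns of $\Phi$ that belong to
their second coordinates. The smallest singular value of $\Gamma$ is at least
$\sqrt{4n}-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$
\citep[Theorem~II.13]{DS}, and we take $t=\sqrt n/2$. By Gaussian
concentration, $\|c\|\leq2\sqrt n\|\theta^*\|=\sqrt{2ns}$ with probability at
least $1-e^{-n/2}$.

On these two events, let $\theta'$ equal $\Gamma^+c$ on the chosen coordinates
and zero elsewhere. Then $\Phi\theta'=c$ and
\[
\|WD\theta'\|_1\leq\omega\sqrt{4n}\,\|\Gamma^+c\|\leq4\omega\sqrt{2ns}
\leq\omega\kappa s/4\leq\tfrac12\|WD\theta^*\|_1 .
\]
Comparing objective values with $\theta'$, every penalized or constrained
minimizer satisfies $\|WD\hat\theta\|_1\leq\frac12\|WD\theta^*\|_1$. On the
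other hand, each row of $D$ has norm at most $\sqrt2\,\kappa$. Summing over
the rows in the blocks of $J$ gives
\[
\|WD\hat\theta\|_1\geq
\big(1-\sqrt2\,\|\hat\theta-\theta^*\|\big)\|WD\theta^*\|_1 .
\]
Therefore $\|\hat\theta-\theta^*\|\geq1/(2\sqrt2)>1/3$.
\end{proof}

\end{document}
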